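\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{The}{Theorem}
\newtheorem{Pro}[The]{Proposition}
\numberwithin{equation}{section} \numberwithin{The}{section}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title{Dominance of survival functions under right censoring:\\
A first-passage proof of the asymptotic bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Belzunce, Mart\'{\i}nez-Riquelme and Valenciano test the ordering of two
survival functions through the largest difference between their Kaplan--Meier
estimators. Their main theorem bounds the asymptotic rejection probability by
the tail of a Gaussian supremum, and it rests on the functional central limit
theorem for the Kaplan--Meier process. We give a short self-contained proof that
uses no functional limit theorem, tightness argument or maximal inequality. The
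estimators are examined only at the first time their difference crosses the
critical value. One variance formula then reduces the problem to the ordinary
central limit theorem for independent vectors. The proof covers every critical
value, and it allows the censoring survival functions to vanish at the end of
the interval.
\end{abstract}

\section{Introduction}

When two treatments are compared, one would like to know whether one of them
gives a better chance of survival at every moment of the follow-up. In terms of
the survival function $S(t)=P(T>t)$ of a lifetime $T$, the question is whether
one curve stays below the other. The data are usually right-censored, and the
log-rank test and its weighted versions take equality of the curves, rather than
their ordering, as the null hypothesis.

Adapting the approach of Barrett and Donald \cite{BD} to censored data,
Belzunce, Mart\'{\i}nez-Riquelme and Valenciano \cite{BMV} reject the ordering
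when the supremum of the difference of the Kaplan--Meier estimators is large.
Their Theorem 2.1 gives an asymptotic upper bound for the probability of a false
rejection. They deduce it from the weak convergence of the Kaplan--Meier
process, which carries nearly all the difficulty. There are three standard ways
to prove that convergence:
\begin{enumerate}
\item Breslow and Crowley \cite{BC} start from the weak convergence of the
empirical processes of the observations and control the remainders in an
expansion of the estimator.
\item The functional delta method combines Donsker's theorem with the Hadamard
differentiability of the integral and the product integral, see \cite{GJ}.
\item Gill \cite{G80} writes the relative error of the estimator as a stochastic
integral and applies the functional central limit theorem for martingales
\cite{Reb}. See \cite{FH} and \cite[Chapter VIII]{Pol} for textbook accounts of
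the martingale method, and \cite{Hist} for its history.
\end{enumerate}

All three control the whole path of the estimator. However, a rejection is
decided at one moment, the first crossing of the critical value. We compare the
estimation error at that moment directly with a sum of independent variables,
evaluated at the next point of a fixed finite grid. Since only one random time
is involved, a variance computation bounds the errors of linearization and
discretization together. It remains to apply the central limit theorem on the
grid.

The ingredients are classical. Passing from a first crossing to the next grid
point is the device used by Erd\H{o}s and Kac \cite{EK} for random walks, and
stopping times play a related role in Aldous's tightness criterion \cite{Ald}.
The closest proof for censored data is Gill's. We share with it the variance
formula \eqref{iso} and the identity \eqref{duh} of \cite{AJ,G80}, both proved
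here in a few lines. The independent summands come from the influence function
of the estimator \cite{Reid,LS}, and Akritas \cite{Akr} also obtains
representations by such sums through martingale methods. Our contribution is to
combine these ideas in the estimate \eqref{key}, which removes the need for
convergence of processes.

Section 2 contains the theorem, its complete proof and the consistency of the
test. Section 3, which is not needed for the proof, explains why the theorem has
to be stated with an upper limit. Section 4 compares the argument with the
earlier ones.

\section{The asymptotic bound for two independent samples}

The first sample has i.i.d.\ death times $T_1,\ldots,T_n$ with survival function
$S_T$ and i.i.d.\ censoring times $C_1,\ldots,C_n$ with survival function $H_C$.
We observe $X_i=T_i\wedge C_i$ and the indicator $I(T_i\le C_i)$. Let
\[
N(t)=\sum_{i=1}^n I(T_i\le C_i\wedge t),\qquad Y(t)=\sum_{i=1}^n I(X_i\ge t)
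\]
be the number of observed deaths and the number at risk. The Kaplan--Meier
estimator is
\[
\hat S_{T,n}(t)=\prod_{s\le t}\left(1-\frac{N(s)-N(s-)}{Y(s)}\right),
\]
where $s$ runs over the observed death times. The second sample has death times
$U_1,\ldots,U_m$ and censoring times $D_1,\ldots,D_m$, and $S_U$, $H_D$ and
$\hat S_{U,m}$ have the corresponding meaning. All death and censoring times are
nonnegative and mutually independent. Fix $0<\tau<\infty$ and put
\[
a_T(t)=\int_0^t\frac{-dS_T}{S_T^2H_C},\qquad
a_U(t)=\int_0^t\frac{-dS_U}{S_U^2H_D}.
\]
As in \cite{BMV}, the functions $S_T$ and $S_U$ are continuous. The functions
$a_T$ and $a_U$ must be finite on $(0,\tau)$ for the Gaussian process below to
be defined, but $A=a_T(\tau)+a_U(\tau)$ may be infinite. Continuity of $H_C$ and
$H_D$ is not needed.

The hypotheses are
\[
H_0: S_T\le S_U\text{ on }(0,\tau),\qquad
H_1: S_T(t)>S_U(t)\text{ for some }t\in(0,\tau),
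\]
and $H_0$ is rejected for large values of
\[
\Delta_{n,m}=r\sup_{t\in(0,\tau)}\{\hat S_{T,n}(t)-\hat S_{U,m}(t)\},
\qquad r=\left(\frac{nm}{n+m}\right)^{1/2}.
\]
The assumptions of \cite{BMV} are:

\medskip
A1: $S_T(\tau)>0$ and $S_U(\tau)>0$.

A2: $n,m\to\infty$ with $n/(n+m)\to\lambda\in(0,1)$.

\begin{The}[{\cite[Theorem 2.1]{BMV}}]\label{main}
Suppose that A1, A2 and $H_0$ hold. Then, for every $\delta\in\mathbb R$,
\begin{equation}\label{bound}
\limsup_{n,m\to\infty}P(\Delta_{n,m}>\delta)\le
P\Big(\sup_{t\in(0,\tau)}G(t)>\delta\Big),
\end{equation}
where $G$ is the continuous centered Gaussian process with
\[
\cov(G(s),G(t))=(1-\lambda)S_T(s)S_T(t)a_T(s\wedge t)
+\lambda S_U(s)S_U(t)a_U(s\wedge t).
\]
\end{The}

The statement in \cite{BMV} has $\lim$ in place of $\limsup$, but that limit
need not exist, see Section 3. Explicitly,
$G=\sqrt{1-\lambda}\,S_TB_1(a_T)-\sqrt\lambda\,S_UB_2(a_U)$ for independent
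Brownian motions $B_1$ and $B_2$. Thus $G(0)=0$, and $G$ is continuous on
$[0,\tau]$ when $A<\infty$.

\begin{proof}
We assume $\delta>0$ and $0<A<\infty$, leaving the degenerate cases to the end.

Steps 1 and 2 apply to either sample. We write them for the first and drop the
subscripts. Let $\Lambda=-\log S$ and $y(t)=P(X_1\ge t)$, so that
$da=d\Lambda/y$. Since $a(\tau)<\infty$, the part of $[0,\tau]$ where $y=0$ is
$d\Lambda$-null. Almost surely $Y=0$ there, and no two deaths in $[0,\tau]$ are
tied. From now on $1/0$ is read as $0$. Define
\[
Q(t)=\frac{Y(t)}{ny(t)},\qquad
Z(t)=\int_0^t\frac{Y\,d\Lambda-dN}{\sqrt n\,y}
=\frac1{\sqrt n}\sum_{i=1}^n
\left\{a(X_i\wedge t)-\frac{I(T_i\le C_i\wedge t)}{y(T_i)}\right\}.
\]
Note that $EQ(t)=1$ whenever $y(t)>0$, and that the summands of $Z$ are i.i.d.
All integrals are pathwise Stieltjes integrals, over $(0,\tau]$ if no limits are
shown.

\medskip\noindent\emph{Step 1. A variance formula.}
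Call a process $f$ \emph{predictable} if $f(t)$ is a jointly Borel function of
$t$, the censoring times and the truncated death times $T_i\wedge t$,
$U_j\wedge t$. We claim that, for such $f$,
\begin{equation}\label{iso}
E\int f\,dZ=0,\qquad E\Big(\int f\,dZ\Big)^2=E\int f^2Q\,da,
\end{equation}
provided that the last expression is finite.

Let $g$ be bounded and predictable, and let $g_i(t)$ be $g(t)$ with the argument
$T_i\wedge t$ replaced by $t$. Then $g_i$ does not involve $T_i$, and
$g_i(t)=g(t)$ for $t\le T_i$. The law of $T_i$ on $[0,\tau]$ is $S\,d\Lambda$
and $P(T_i\ge t)=S(t)$, so Fubini's theorem gives
\[
E[g(T_i)I(T_i\le C_i\wedge\tau)]
=\int E[g_i(t)I(C_i\ge t)]S(t)\,d\Lambda(t)
=E\int g(t)I(X_i\ge t)\,d\Lambda(t).
\]
Summing over $i$,
\begin{equation}\label{comp}
E\int g\,dN=E\int gY\,d\Lambda .
\end{equation}
Hence $J(t)=\int_0^tg\,(Y\,d\Lambda-dN)$ has mean zero. Integration by parts
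gives
\[
J(\tau)^2=2\int J_-\,g\,(Y\,d\Lambda-dN)+\int g^2\,dN,
\]
where $J_-(t)=J(t-)$. Applying \eqref{comp} to the bounded predictable processes
$J_-g$ and $g^2$, we get $EJ(\tau)^2=E\int g^2Y\,d\Lambda$. Both formulas extend
to any predictable $g$ with $E\int g^2Y\,d\Lambda<\infty$, because the integrals
of $gI(|g|\le k)$ converge almost surely to that of $g$ and are Cauchy in $L^2$.
The choice $g=f/(\sqrt n\,y)$ proves \eqref{iso}. In particular, by
polarization,
\begin{equation}\label{covZ}
EZ(t)=0,\qquad \cov(Z(s),Z(t))=a(s\wedge t).
\end{equation}

\medskip\noindent\emph{Step 2. The estimator at one random time.}
Fix $\eta\ge0$. Let $\sigma\le\rho$ be random times in $[0,\tau]$, which may
depend on $n$ and $m$, such that $I(t\le\sigma)$ and $I(t\le\rho)$ are
predictable and $a(\rho)-a(\sigma)\le\eta$. We claim that
\begin{equation}\label{key}
\limsup E\left|\sqrt n\,\{\hat S(\sigma)-S(\sigma)\}-S(\rho)Z(\rho)\right|
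\le\sqrt\eta+\eta\sqrt{A}.
\end{equation}

The ratio $R=\hat S/S$ lies between $0$ and $\kappa=1/S(\tau)$. It is
proportional to $e^{\Lambda}$ between observed deaths and is multiplied by
$1-1/Y$ at each of them. So $dR=R_-(d\Lambda-dN/Y)$, that is,
\begin{equation}\label{duh}
\sqrt n\,\{R(t)-1\}=\int_0^t\frac{R_-}{Q}\,dZ+b(t),\qquad
b(t)=\sqrt n\int_0^tR\,I(Y=0)\,d\Lambda .
\end{equation}
We show that $b$ is negligible and that $R_-/Q$ may be replaced by $1$. At a
fixed time with $y>0$, the variable $Y$ is binomial with parameters $n$ and $y$.
Therefore
\[
nyP(Y=0)\le P(Y=1)\le1,\qquad
EQ^{-2}\le E\frac{6(ny)^2}{(Y+1)(Y+2)}\le\frac{6n^2}{(n+1)(n+2)}\le6 .
\]
The first bound gives $Eb(\tau)\le\kappa a(\tau)/\sqrt n$. By the second and
\eqref{iso}, the $dZ$ integral in \eqref{duh} has variance at most
$3\kappa^2a(\tau)$. Hence $R(t)\to1$ in probability, and the same holds for
$R(t-)$, which equals $R(t)$ almost surely. Consider
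\[
V=(R_-/Q-1)^2Q+|Q-1|\le\kappa^2Q^{-1}+2Q+1 .
\]
At a fixed time with $y>0$, the law of large numbers gives $Q\to1$, so $V\to0$
in probability. As $Q\le1/y$, the variable $V$ is also bounded in $L^2$, and so
$EV\to0$. Since $EV\le3\kappa^2+3$ at all times, dominated convergence yields
$\varepsilon_n=\int EV\,da\to0$.

Now put $f(t)=\{R(t-)/Q(t)-1\}I(t\le\sigma)-I(\sigma<t\le\rho)$. By \eqref{duh},
the difference in \eqref{key} equals
\[
S(\sigma)\Big\{\int f\,dZ+b(\sigma)\Big\}+\{S(\sigma)-S(\rho)\}Z(\rho).
\]
Here $0\le b(\sigma)\le b(\tau)$, and $0\le S(\sigma)-S(\rho)\le\eta$ because
$-dS\le da$. Moreover $f^2Q\le V+I(\sigma<t\le\rho)$, so \eqref{iso} gives
\[
E\Big(\int f\,dZ\Big)^2\le\varepsilon_n+\eta,\qquad
EZ(\rho)^2=E\int_0^\rho Q\,da\le A .
\]
This proves \eqref{key}.

\medskip\noindent\emph{Step 3. The first crossing.}
Given $\eta>0$, fix a grid $0=\tau_0<\cdots<\tau_k=\tau$ such that the
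continuous functions $a_T$ and $a_U$ increase by at most $\eta$ on each cell.
Let $\sigma$ be the first time in $[0,\tau]$ at which the right-continuous step
function $r(\hat S_{T,n}-\hat S_{U,m})$ exceeds $\delta$, or $\tau$ if there is
none. Let $\rho$ be the first grid point with $\rho\ge\sigma$. For
$t\in(\tau_{j-1},\tau_j]$, the events $t\le\sigma$ and $t\le\rho$ say that there
is no crossing in $[0,t)$ and in $[0,\tau_{j-1}]$, respectively. So Step 2
applies to both samples. Put
\[
W=r\{(\hat S_{T,n}-S_T)-(\hat S_{U,m}-S_U)\},\qquad
L=\frac r{\sqrt n}S_TZ_T-\frac r{\sqrt m}S_UZ_U .
\]
Since $r\le\sqrt{n\wedge m}$, the estimate \eqref{key} gives
\begin{equation}\label{two}
\limsup E|W(\sigma)-L(\rho)|\le2(\sqrt\eta+\eta\sqrt A).
\end{equation}
By \eqref{covZ}, A2 and the central limit theorem for i.i.d.\ vectors, applied
to the two independent samples, $(L(\tau_j))_{j\le k}$ converges in distribution
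to $(G(\tau_j))_{j\le k}$.

If $\Delta_{n,m}>\delta$, then $0<\sigma<\tau$, and $H_0$ implies
$W(\sigma)>\delta$. For any $\varepsilon>0$ we then have
$\max_jL(\tau_j)\ge\delta-\varepsilon$ or $|W(\sigma)-L(\rho)|>\varepsilon$. By
Markov's inequality,
\begin{equation}\label{grid}
\limsup P(\Delta_{n,m}>\delta)\le
P\Big(\max_jG(\tau_j)\ge\delta-\varepsilon\Big)
+\frac{2(\sqrt\eta+\eta\sqrt A)}{\varepsilon}.
\end{equation}
Bound the maximum by $\sup G$, let $\eta\to0$, and then let $\varepsilon\to0$.
We obtain $\limsup P(\Delta_{n,m}>\delta)\le P(\sup G\ge\delta)$.

\medskip\noindent\emph{Step 4. The strict inequality and the degenerate cases.}
We check that $P(\sup G=\delta)=0$. Let $v(t)$ be the variance of $G(t)$ and
$h(t)=\cov(G(t),G(\tau))/v(\tau)\ge0$. The continuous process
$G_0=G-hG(\tau)$ is independent of $G(\tau)$. It vanishes wherever $h$ does,
since $a_T=a_U=0$ there. So $x\mapsto\max_{[0,\tau]}(G_0+xh)$ is strictly
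increasing once it is positive, and it equals $\delta$ for at most one $x$. As
$G(\tau)$ has a density, $P(\sup G=\delta)=0$. This proves \eqref{bound} for
$\delta>0$ and $0<A<\infty$.

If $A=0$, there are no deaths in $[0,\tau]$ and $\Delta_{n,m}=\sup G=0$ almost
surely. In all remaining cases the right side of \eqref{bound} is $1$. For
$\delta<0$ this follows from $G(0+)=0$. If $\delta=0$ or $A=\infty$, observe $G$
at the first times at which $v$ reaches $u,u^2,\ldots,u^k$. Let $u\to\infty$ if
$A=\infty$, and $u\to0$ otherwise. For $s\le t$ we have
$0\le\cov(G(s),G(t))\le v(s)$, so the correlations between these $k$ variables
tend to $0$. So do the standardized thresholds $\delta u^{-j/2}$. Hence
$P(\sup G\le\delta)\le2^{-k}$ for every $k$.
\end{proof}

The consistency of the test is a by-product of Step 2.

\begin{Pro}[{\cite[Proposition 2.2]{BMV}}]
Suppose that A1, A2 and $H_1$ hold. Then $P(\Delta_{n,m}>\delta)\to1$ for every
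$\delta\in\mathbb R$.
\end{Pro}

\begin{proof}
Choose $t\in(0,\tau)$ with $S_T(t)>S_U(t)$. Step 2 on $[0,t]$ shows that
$R(t)\to1$ in probability for each sample. Thus
$\Delta_{n,m}\ge r\{\hat S_{T,n}(t)-\hat S_{U,m}(t)\}\to\infty$ in probability.
\end{proof}

\section{Existence of the limit and an example}

We now return to the use of $\limsup$ in \eqref{bound}. In the nondegenerate
case the limit exists, and the same argument identifies it. As for uncensored
data \cite{BD}, only the contact set $K=\{t\in[0,\tau]:S_T(t)=S_U(t)\}$
contributes. This set is compact and contains $0$.

\begin{Pro}
Suppose that A1, A2 and $H_0$ hold, that $0<A<\infty$ and that $\delta>0$. Then
$P(\Delta_{n,m}>\delta)\to P(\max_KG>\delta)$.
\end{Pro}

\begin{proof}
Taking $\sigma=\rho=t$ and $\eta=0$ in \eqref{key} gives $E|W(t)-L(t)|\to0$.
Almost surely no death occurs at $0$ or $\tau$, so $\Delta_{n,m}\ge\max_FW$ for
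every finite $F\subset K$. Hence
$\liminf P(\Delta_{n,m}>\delta)\ge P(\max_FG>\delta)$. Letting $F$ increase to a
dense subset of $K$ gives the lower bound.

For the upper bound, take the cells in Step 3 of length at most $\eta$. On the
closed cells that miss $K$ we have $S_U-S_T\ge\gamma$ for some $\gamma>0$. A
first crossing in such a cell forces $W(\sigma)>r\gamma$. The probability of
this tends to $0$, since $E|W(\sigma)|$ is bounded by \eqref{covZ} and
\eqref{two}. So the maximum in \eqref{grid} may be restricted to the grid points
within distance $\eta$ of $K$. Letting $\eta\to0$ and then $\varepsilon\to0$,
continuity of $G$ gives the upper bound $P(\max_KG\ge\delta)$. Finally,
$P(\max_KG=\delta)=0$ by the argument of Step 4 with $K$ in place of $[0,\tau]$.
\end{proof}

At $\delta=0$ the limit can fail to exist. Let the $T_i$ be uniform on
$(0,1/2)$, the $U_j$ uniform on $(0,1)$ and all censoring times uniform on
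$(1,2)$, and take $\tau=1/4$. Then A1 and $H_0$ hold and no observation is
censored. Write $N_T$ and $N_U$ for the death counts. Given $N_T(\tau)=p$ and
$N_U(\tau)=q$, all orders of these $p+q$ deaths are equally likely. For $p>q$,
the ballot theorem \cite[Chapter III]{Fel} says that $N_T$ stays strictly ahead
from the first death on with probability $(p-q)/(p+q)$. Equivalently, it never
falls behind with probability $1-q/(p+1)$. In both cases below, $\lambda=1/2$
and $q/p\to1/2$ in probability.

\medskip
Case 1: $m=n$. Then $\Delta_{n,m}>0$ exactly when $N_U>N_T$ at some time before
$\tau$. The conditional probability is $q/(p+1)$, so
$P(\Delta_{n,m}>0)\to1/2$.

Case 2: $m=n-1$. Then $\Delta_{n,m}>0$ exactly when $N_U\ge N_T$ at some death
time before $\tau$. The conditional probability is $2q/(p+q)$, so
$P(\Delta_{n,m}>0)\to2/3$.

\medskip
Sample sizes that alternate between the two cases satisfy A2, but the rejection
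probability has no limit along them.

\section{Discussion}

Once the weak convergence of the Kaplan--Meier process is granted, the deduction
in \cite{BMV} takes only a few lines. The simplification offered here concerns
the whole argument, including what that citation contains. It has three aspects:
\begin{enumerate}
\item The only distributional limit theorem applied to the data is the central
limit theorem for i.i.d.\ vectors. No topology on paths, tightness criterion or
differentiation in function spaces appears.
\item Of the martingale proof, only the two elementary identities \eqref{iso}
and \eqref{duh} remain. The martingale functional limit theorem, with the
maximal inequalities behind it, is replaced by an application of \eqref{iso} at
the first crossing.
\item The endpoint needs no separate approximation. The theorem of \cite{BC}
requires $P(X_1>\tau)>0$, which A1 does not guarantee, and convergence up to the
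end of the support takes further work \cite{G83,Ying}. Steps 1--3 use only A1
and the finiteness of the variance at $\tau$.
\end{enumerate}

Two limitations are shared with the original theorem:
\begin{enumerate}
\item The lifetime distributions are continuous. With tied deaths, both
\eqref{iso} and the limiting covariance change.
\item The horizon $\tau$ and the critical value $\delta$ are fixed. Their
estimation from the data, as in the implementation in \cite{BMV}, is not treated
here.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Hist} O.O. Aalen, P.K. Andersen, \O. Borgan, R.D. Gill and N. Keiding.
History of applications of martingales in survival analysis. arXiv:1003.0188,
2010.

\bibitem{AJ} O.O. Aalen and S. Johansen. An empirical transition matrix for
non-homogeneous Markov chains based on censored observations. \emph{Scand. J.
Statist.}, 5:141--150, 1978.

\bibitem{Akr} M.G. Akritas. The central limit theorem under censoring.
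\emph{Bernoulli}, 6:1109--1120, 2000.

\bibitem{Ald} D. Aldous. Stopping times and tightness. \emph{Ann. Probab.},
6:335--340, 1978.

\bibitem{BD} G.F. Barrett and S.G. Donald. Consistent tests for stochastic
dominance. \emph{Econometrica}, 71:71--104, 2003.

\bibitem{BMV} F. Belzunce, C. Mart\'{\i}nez-Riquelme and J. Valenciano.
Assessing dominance in survival functions: A test for right-censored data.
arXiv:2504.07012, 2025.

\bibitem{BC} N. Breslow and J. Crowley. A large sample study of the life table
and product limit estimates under random censorship. \emph{Ann. Statist.},
2:437--453, 1974.

\bibitem{EK} P. Erd\H{o}s and M. Kac. On certain limit theorems of the theory of
probability. \emph{Bull. Amer. Math. Soc.}, 52:292--302, 1946.

\bibitem{Fel} W. Feller. \emph{An Introduction to Probability Theory and Its
Applications}, Vol.~I. Wiley, New York, 3rd edition, 1968.

\bibitem{FH} T.R. Fleming and D.P. Harrington. \emph{Counting Processes and
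Survival Analysis}. Wiley, New York, 1991.

\bibitem{G80} R.D. Gill. \emph{Censoring and Stochastic Integrals}. Mathematical
Centre Tracts 124, Mathematisch Centrum, Amsterdam, 1980.

\bibitem{G83} R.D. Gill. Large sample behaviour of the product-limit estimator
on the whole line. \emph{Ann. Statist.}, 11:49--58, 1983.

\bibitem{GJ} R.D. Gill and S. Johansen. A survey of product-integration with a
view toward application in survival analysis. \emph{Ann. Statist.},
18:1501--1555, 1990.

\bibitem{LS} S.-H. Lo and K. Singh. The product-limit estimator and the
bootstrap: Some asymptotic representations. \emph{Probab. Theory Related
Fields}, 71:455--465, 1986.

\bibitem{Pol} D. Pollard. \emph{Convergence of Stochastic Processes}. Springer,
New York, 1984.

\bibitem{Reb} R. Rebolledo. Central limit theorems for local martingales.
\emph{Z. Wahrsch. Verw. Gebiete}, 51:269--286, 1980.

\bibitem{Reid} N. Reid. Influence functions for censored data. \emph{Ann.
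Statist.}, 9:78--92, 1981.

\bibitem{Ying} Z. Ying. A note on the asymptotic properties of the product-limit
estimator on the whole line. \emph{Statist. Probab. Lett.}, 7:311--314, 1989.

\end{thebibliography}
\end{document}
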